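# Sparse Deconvolution Modulo a Prime

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much analysis does it take to recover $n$ points on a sphere from generalized moments in polynomial time? Daneshmand and Bach obtained such a recovery from a convergence theorem for non-convex gradient descent, Fourier truncation bounds, and random matrix estimates. We give a short algebraic proof. The points are rounded to a grid, and Prony's method is run modulo a small prime, where every step is exact and roots can be found by trying all residues. In dimension $d$, the method uses $nd$ bounded moments, needs no separation, and tolerates inverse-polynomial noise.

## 1 Introduction

**Sparse deconvolution.** Let $w_1,\dots,w_n$ be points, called particles, on the unit sphere $S_{d-1}\subset\mathbb R^d$. A feature map $\Phi:S_{d-1}\to\mathbb R^m$ summarizes their empirical measure by $m$ numbers:

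$$\mu=\frac1n\sum_{i=1}^n\delta_{w_i},\qquad \Phi_\mu=\int\Phi(w)\,d\mu(w). \tag{generalized moments}$$

The task is to design $\Phi$ so that, given $\Phi_\mu$, one can quickly compute $v_1,\dots,v_n\in\mathbb R^d$ with

$$\min_{\sigma}\max_i\|v_i-w_{\sigma(i)}\|\le\epsilon, \tag{$\epsilon$-recovery}$$

where $\sigma$ ranges over permutations and the norm is Euclidean.

**Recovery by gradient descent.** The main theorem of Daneshmand and Bach [3, Theorem 1] states that suitable features allow an $\epsilon$-recovery of distinct particles, with probability at least $1-\kappa^{-1}$, using

$$m=O(dn\epsilon^{-1})\ \text{ moments and }\ O\big(n^3d^2\kappa^2\epsilon^{-2}\log(\epsilon^{-1})\big)\ \text{ time}. \tag{1}$$

Their proof analyzes particle gradient descent in one dimension and approximates its gradients by truncated Fourier series. It then glues one-dimensional solutions together after a Gaussian change of coordinates, whose condition number must be controlled.

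**Prony's method.** An older approach finds the particles through the roots of a polynomial [11]. In high dimension, one first recovers their projections on a line and then solves Vandermonde systems for the coordinates. Cuyt and Lee [2] do this with $(d+1)n$ samples. Moments of the form $\sum_i\langle z,w_i\rangle^kw_i$ play the same role in polynomial system solving [12] and in injective encodings of sets [8]. These identities involve exact roots. A running time for $\epsilon$-recovery also needs a root approximation method and control of the resulting errors. Huang and Kakade [6] give a stability analysis for a related tensor method. Fan and Li [5] give one for Prony's method without separation, using Schur polynomials and moments of precision $(\epsilon/(dn))^{O(n)}$.

**Sketches over finite fields.** Algebraic methods also recover small subsets of a finite field [9]. In particular, Eppstein and Goodrich [4] use power sums and Newton's identities. Closest to our setting, Pan et al. [10] round points of $\mathbb R^d$ to a grid and recover the occupied cells from power sums modulo a prime. In these methods the field has an element for every cell. Its size is therefore exponential in $d$, and decoding relies on a polynomial factorization algorithm.

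## 2 Main results

We combine the last two approaches so that each removes the difficult step of the other. Finite field arithmetic is exact, so no error propagates. Projecting on a random line lets the field be small, since it only has to tell the $n$ particles apart. Roots can then be found by exhaustive search.

**Theorem 1.** *Let $0<\epsilon\le1$ and $\kappa\ge1$. There is a random feature map $\Phi:S_{d-1}\to[0,1]^{nd}$, whose law depends only on $n,d,\epsilon,\kappa$, with the following property. For any fixed $w_1,\dots,w_n\in S_{d-1}$, Algorithm 2 computes an $\epsilon$-recovery from $\Phi_\mu$ with probability at least $1-\kappa^{-1}$. The total time, including the choice of $\Phi$, is*

$$O\big(n^3\kappa^{3/2}+n^2d+d^{3/4}\epsilon^{-3/2}\big).$$

*The same holds if each moment is perturbed by less than $1/\big(16n(\kappa n^2+\sqrt d/\epsilon)\big)$.*

As in [3], time counts arithmetic operations and random draws. For $\epsilon\le1/2$, the number of moments and each term of the running time are within (1). Theorem 1 thus gives the full recovery guarantee of [3, Theorem 1], with a different feature map and algorithm. The constants are absolute, and the particles may even coincide.

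The noise bound shows that $O(\log(nd\kappa/\epsilon))$ bits of each moment suffice, so the method does not depend on high-precision real numbers. It does not depend on discontinuity either: Section 6 makes the features smooth.

## 3 Background

**Small primes.** We write $\mathbb F_p$ for the field of integers modulo a prime $p$, and identify its elements with $0,\dots,p-1$. The only result we quote is Bertrand's postulate: for each integer $N\ge1$, there is a prime $p$ with $N<p\le2N$.

**Power sums.** The next lemma recalls how power sums determine a polynomial.

**Lemma 2** (Newton's identities). *Let $t_1,\dots,t_n$ lie in a field. Write $s_j=\sum_it_i^j$ and $\prod_i(x-t_i)=\sum_{k=0}^nc_kx^{n-k}$. Then $kc_k=-\sum_{j=1}^kc_{k-j}s_j$ for $1\le k\le n$.*

*Proof.* Let $C(x)=\prod_i(1-t_ix)=\sum_kc_kx^k$. As formal power series,
$$xC'(x)=-C(x)\sum_i\frac{t_ix}{1-t_ix}=-C(x)\sum_{j\ge1}s_jx^j.$$
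Compare the coefficients of $x^k$. ∎

## 4 Deconvolution modulo a prime

We first recover points $a_1,\dots,a_n\in\mathbb F_p^d$. Draw $z\in\mathbb F_p^d$ uniformly and give $a_i$ the *tag* $t_i=\langle z,a_i\rangle\in\mathbb F_p$, as in universal hashing [1]. With the convention $0^0=1$, define

$$M_k=\sum_{i=1}^nt_i^k\,a_i\in\mathbb F_p^d,\qquad k=0,\dots,n-1. \tag{2}$$

Algorithm 1 finds the tags from these moments, and then isolates one tag at a time by Lagrange interpolation.

> **Algorithm 1** Deconvolution in $\mathbb F_p^d$
>
> **Require:** $z$ and $M_0,\dots,M_{n-1}$.
>
> 1. Set $s_j=\langle z,M_{j-1}\rangle$ for $j=1,\dots,n$.
> 2. Set $c_0=1$ and $c_k=-k^{-1}\sum_{j=1}^kc_{k-j}s_j$ for $k=1,\dots,n$. Let $P(x)=\sum_kc_kx^{n-k}$.
> 3. For each $t\in\mathbb F_p$ with $P(t)=0$, divide repeatedly by $x-t$ to write $P(x)=(x-t)^rf(x)$, where $f(x)=\sum_{k<n}f_kx^k$ and $f(t)\ne0$. Output $r$ copies of $(rf(t))^{-1}\sum_kf_kM_k$.

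**Lemma 3.** *Let $p>n$ be prime, and fix $a_1,\dots,a_n\in\mathbb F_p^d$. With probability at least $1-n^2/(2p)$, Algorithm 1 outputs $a_1,\dots,a_n$ in some order.*

*Proof.* If $a_i\ne a_j$, then $t_i-t_j=\langle z,a_i-a_j\rangle$ is uniform on $\mathbb F_p$. By a union bound, different points have different tags with probability at least $1-n^2/(2p)$. Assume that they do.

By (2), $s_j=\sum_it_i^j$. Since $1,\dots,n$ are invertible in $\mathbb F_p$, Lemma 2 gives $P(x)=\prod_i(x-t_i)$.

Let $t$ be a root of multiplicity $r$. Exactly $r$ of the $a_i$ have tag $t$, and they all equal one point $a$. The polynomial $f$ vanishes at every other tag, so

$$\sum_kf_kM_k=\sum_if(t_i)\,a_i=rf(t)\,a.$$

As $1\le r\le n<p$, we have $rf(t)\ne0$, and step 3 outputs $r$ copies of $a$. ∎

## 5 Deconvolution on the sphere

**The features.** Rounding reduces Theorem 1 to the last lemma. Let $R=\lceil\sqrt d/\epsilon\rceil$, and let $p$ be the least prime above $\lceil\kappa n^2\rceil+2R$. By Bertrand's postulate,

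$$\max\{\kappa n^2,\,2R\}<p\le8\big(\kappa n^2+\sqrt d/\epsilon\big). \tag{3}$$

Write $\mathbf 1=(1,\dots,1)$, and round coordinatewise to get $a(w)=\lfloor R(w+\mathbf 1)\rfloor\in\{0,\dots,2R\}^d$. For a uniform $z\in\mathbb F_p^d$, define $\Phi=(\Phi_0,\dots,\Phi_{n-1})$ by

$$\Phi_k(w)=\frac1p\Big(\langle z,a(w)\rangle^k\,a(w)\bmod p\Big)\in[0,1]^d. \tag{modular features}$$

> **Algorithm 2** Deconvolution on the sphere
>
> **Require:** $R,p,z$, and the possibly perturbed values $y_k$ of $\int\Phi_k\,d\mu$ for $k=0,\dots,n-1$.
>
> 1. Round $np\,y_k$ to the nearest integer vector, and reduce it modulo $p$ to get $M_k$.
> 2. Run Algorithm 1, and read its outputs as integer vectors $b_1,\dots,b_n\in\{0,\dots,p-1\}^d$.
> 3. Return $v_i=b_i/R-\mathbf 1$ for $i=1,\dots,n$.

The next lemma bounds the cost. Its proof, in Appendix A, is a count of the operations in each step.

**Lemma 4.** *Choosing $p$ and $z$ and running Algorithm 2 takes $O(p^{3/2}+n^2d)$ time.*

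*Proof of Theorem 1.* Let $a_i=a(w_i)$. Since $2R<p$, these vectors are unchanged by reduction modulo $p$. The vector

$$np\int\Phi_k\,d\mu=\sum_i\big(t_i^ka_i\bmod p\big)$$

has integer entries. By (3), the allowed perturbation of a moment is less than $1/(2np)$, so step 1 computes the moments (2) exactly.

By Lemma 3, the $b_i$ are a permutation of the $a_i$, except with probability at most $n^2/(2p)\le1/(2\kappa)$. After reordering, each coordinate of $v_i=a_i/R-\mathbf 1$ is within $1/R$ of the same coordinate of $w_i$. Hence $\|v_i-w_i\|\le\sqrt d/R\le\epsilon$. The running time follows from Lemma 4 and (3). ∎

## 6 Beyond piecewise constant features

The modular features jump across the walls of the grid, whereas the features in [3] are smooth. The standard device of a randomly shifted grid keeps all particles away from the walls with high probability. The jumps can then be smoothed without changing the moments.

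**Proposition 5.** *Theorem 1 also holds with infinitely differentiable features $\mathbb R^d\to[0,1]$ whose first partial derivatives are $O(\kappa nd^{3/2}/\epsilon)$.*

The recovery algorithm is unchanged. The proof is in Appendix B.

## 7 Discussion

**Prescribed moments.** Like [3, Theorem 1], our result lets the designer choose the features. It says nothing about recovery from prescribed Fourier or neural moments. The convergence theorem for gradient descent on neural moments [3, Theorem 2] is a separate result, which we neither use nor reprove.

**Larger noise.** The application to function approximation suggested in [3] involves sampling errors, typically of order $n^{-1/2}$. Our tolerance is at most of order $n^{-3}$, so that application would need more robust features.

# Appendix

## A Running time

**Lemma 4.** *Choosing $p$ and $z$ and running Algorithm 2 takes $O(p^{3/2}+n^2d)$ time.*

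*Proof.* Trial division finds $p$ in $O(p^{3/2})$ operations. Drawing $z$, computing the $M_k$ and $s_j$, and rescaling the output cost $O(nd)$. The rest of Algorithm 1 consists of:

- the recursion for the $c_k$ and at most $2n$ divisions by linear polynomials, costing $O(n^2)$;
- $p$ evaluations of $P$ and at most $2n$ inversions by exhaustive search, costing $O(np)$;
- at most $n$ sums $\sum_kf_kM_k$, costing $O(n^2d)$.

Finally, $np\le p^{3/2}$ by (3). ∎

We have used the most naive routine at every step. Sparse polynomial interpolation over finite fields also reads integer vectors off recovered coefficients, and does so with faster routines; see [7].

## B Smooth features

**Proposition 5.** *Theorem 1 also holds with infinitely differentiable features $\mathbb R^d\to[0,1]$ whose first partial derivatives are $O(\kappa nd^{3/2}/\epsilon)$.*

*Proof.* Fix a smooth probability density $\rho_0$ supported in $[-1,1]$. Let $\delta=1/(4\kappa nd)$ and $\rho(x)=\prod_{j=1}^d\delta^{-1}\rho_0(x_j/\delta)$. Draw $u$ uniformly from $[0,1)^d$, independently of $z$, and set

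$$G_k(x)=\frac1p\Big(\langle z,\lfloor x\rfloor\rangle^k\lfloor x\rfloor\bmod p\Big),\qquad \Psi_k(w)=(G_k*\rho)\big(R(w+\mathbf 1)+u\big).$$

The coordinates of $\Psi_k$ are smooth and take values in $[0,1]$. Their first partial derivatives are bounded by $R\|\partial_j\rho\|_{L^1}=O(R/\delta)=O(\kappa nd^{3/2}/\epsilon)$.

Let $x_i=R(w_i+\mathbf 1)+u$. Each of the $nd$ coordinates of these points is within $\delta$ of an integer with probability $2\delta$. So, with probability at least $1-1/(2\kappa)$, none is. In that case $G_k$ is constant on $x_i+[-\delta,\delta]^d$, and $\Psi_k(w_i)=G_k(x_i)$ for all $i$ and $k$.

The points $a_i=\lfloor x_i\rfloor$ lie in $\{0,\dots,2R\}^d$, do not depend on $z$, and differ from $R(w_i+\mathbf 1)$ by less than $1$ in each coordinate. The proof of Theorem 1 uses only these properties of the $a_i$, and fails with probability at most $1/(2\kappa)$. The total failure probability is therefore at most $1/\kappa$. ∎
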